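# ON THE OPTIMAL GLOBAL RATE OF METHODS THAT USE NEWTON DIRECTIONS FOR SEMI-INFINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak, Mayne and Higgins extended Newton's method to strongly convex semi-infinite minimax problems and stabilized it with an Armijo rule. Let $\kappa$ be the ratio of the upper and lower bounds on the Hessians. Their method reduces the cost error by a factor $\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ iterations. We show that no method which moves in the span of their exact search directions has a better worst case order. This covers all step size rules, monotone or not, as well as momentum and subspace minimization.

The lower bound holds for large $\kappa$ and $\varepsilon\le1/6$. It requires dimension of order $\kappa^2\ln(1/\varepsilon)$ and $\Delta\ge\kappa^6\varepsilon^{-3}$, where $\Delta$ is the initial cost error, normalized by the Lipschitz constant of the Hessians and the modulus of strong convexity. In terms of $\Delta$ alone, these methods need at least order $\Delta^{1/3}$ iterations in high dimension, whereas cubic regularization needs $O(\Delta^{1/4})$.

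## KEY WORDS

Newton directions, semi-infinite minimax problems, global rate of convergence, lower complexity bounds.

## 1. INTRODUCTION

This paper determines how much can be gained by making better use of the Newton direction in semi-infinite minimax optimization. In [14], Polak, Mayne and Higgins considered the minimization of a maximum $\psi$ of infinitely many smooth, strongly convex functions. Their direction $h(x)$ minimizes the maximum of the second order Taylor polynomials at $x$. Following Goldstein [6], they combined it with an Armijo rule, and proved global and eventually superlinear convergence (see [15] for an extension). They did not estimate the time spent before superlinear convergence sets in. One may hope to shorten this phase by exact or nonmonotone line searches, by momentum, or by minimizing over the span of all the directions computed so far.

Suppose that the Hessians have eigenvalues in $[m,M]$ and Lipschitz constant $L$. Let $\kappa=M/m$ and $\Delta=L^2[\psi(x_0)-\min\psi]/m^3$. For a single smooth function, damped Newton steps are known to reduce the cost error by a factor $\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ iterations (see [8, 16]), and the argument carries over to the method of [14]. This estimate looks pessimistic. A first order minimax method needs only $O(\kappa\ln(1/\varepsilon))$ iterations, and for finite maxima momentum reduces this to $O(\sqrt\kappa\ln(1/\varepsilon))$ [12, Section 2.3]. Cubic regularization reduces the error by a fixed factor in $O(1+\Delta^{1/4})$ iterations [13, 5]; it was extended to maxima in [4].

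The lower bounds known to us do not settle the matter. The bound of Arjevani, Shamir and Shiff [1] applies to all deterministic second order methods, and so its dependence on $\kappa$ is only $\sqrt\kappa$. The examples of slow convergence or failure in [3, 7] concern particular step size rules and functions which are not strongly convex. The closest result is that of Knyazev and Lashuk [9], who showed that conjugate gradients with a variable preconditioner can be as slow as steepest descent. Their preconditioners are chosen in response to the iterates, and need not be Hessians of the problem functions.

We construct a problem which is hard, simultaneously, for every sequence that moves in the span of its Newton directions. It gives the following results, all in sufficiently high dimension.

*(i)* For large $\kappa$, $\varepsilon\le1/6$ and $\Delta\ge\kappa^6\varepsilon^{-3}$, order $\kappa^2\ln(1/\varepsilon)$ directions are necessary in the worst case. Thus the Armijo rule of [14] is optimal up to a constant factor, even among rules which know the solution.

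*(ii)* In terms of $\Delta$ alone, at least order $\Delta^{1/3}$ directions are necessary. Hence no such method matches cubic regularization.

*(iii)* Both bounds extend to all deterministic algorithms which see the problem only through the cost, the Newton direction and the optimal value of the direction finding problem.

The construction exploits the continuum of indices $t$. A family of small, rapid oscillations with phase $t$ adds almost nothing to the cost, yet it adds a prescribed rank one quadratic form to the maximum of the Taylor polynomials. We choose this form so that each Newton direction involves at most one new coordinate. The use of oscillations to prescribe derivatives recalls Nash's construction [10]. Revealing one coordinate at a time is the classical device of [11, 12], and our coupling of consecutive coordinates by products resembles that in [2].

Section 2 contains the upper bounds and defines the class of methods. Section 3 analyzes an auxiliary quadratic program. Section 4 constructs a semi-infinite problem whose Newton directions solve this program exactly. The lower bounds are proved in Section 5, and their scope is discussed in Section 6.

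## 2. THE GLOBAL NEWTON METHOD AND ITS MODIFICATIONS

We study the problem

$$\mathbf P:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le q}\ \max_{t\in[0,1]}\phi^j(x,t).\tag{2.1}$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the usual scalar product and norm, and $\|\cdot\|$ for a norm induced by some scalar product.

**Assumption 2.1:** The functions $\phi^j$ and their first two derivatives in $x$ are continuous. There are constants $0<m\le M$ and $L$ such that, for all $x,x',d,j,t$,

$$m\|d\|^2\le\langle d,\phi^j_{xx}(x,t)d\rangle\le M\|d\|^2,\tag{2.2a}$$

$$|\langle d,[\phi^j_{xx}(x,t)-\phi^j_{xx}(x',t)]d\rangle|\le L\|x-x'\|\,\|d\|^2.\tag{2.2b}$$

□

Newton's method commutes with linear changes of variables. We may therefore always pass to coordinates in which $\|\cdot\|=|\cdot|$, and this is then the setting of [14]. As in [14], let

$$\hat\psi(x+d\mid x)\triangleq\max_{j,t}\ \phi^j(x,t)+\langle\nabla_x\phi^j(x,t),d\rangle+\tfrac12\langle d,\phi^j_{xx}(x,t)d\rangle,\tag{2.3a}$$

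$$h(x)\triangleq\arg\min_d\hat\psi(x+d\mid x),\qquad\theta(x)\triangleq\hat\psi(x+h(x)\mid x)-\psi(x).\tag{2.3b}$$

Given $\alpha,\beta\in(0,1)$, the Global Newton Method [14, Algorithm 3.1] moves from $x$ to $x+\lambda h(x)$. Here $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ for which $\psi(x+\lambda h(x))-\psi(x)\le\lambda\alpha\theta(x)$.

Let $x^*$ solve $\mathbf P$, and put

$$\delta(x)\triangleq\psi(x)-\psi(x^*),\qquad\kappa\triangleq M/m,\qquad\Delta(x)\triangleq L^2\delta(x)/m^3.\tag{2.4}$$

By [14, Proposition 2.1 and Lemma 2.1],

$$\delta(x)\ge\tfrac m2\|x-x^*\|^2,\qquad|\psi(x+d)-\hat\psi(x+d\mid x)|\le\tfrac L6\|d\|^3.\tag{2.5}$$

The following upper bounds are obtained by standard arguments (cf. [8, 12, 13]). We include them for comparison.

**Proposition 2.1:** Suppose that Assumption 2.1 holds. Fix $x$, and let
$$l(d)\triangleq\max_{j,t}\,[\phi^j(x,t)+\langle\nabla_x\phi^j(x,t),d\rangle]-\psi(x).$$

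*(a)* If $x_+=x+h(x)/\kappa$, then $\delta(x_+)\le(1-\kappa^{-2})\delta(x)$. If $x_+$ is produced by the Global Newton Method, then $\delta(x_+)\le(1-\alpha\beta\kappa^{-2})\delta(x)$.

*(b)* If $d$ minimizes $l(d)+\frac M2\|d\|^2$, then $\delta(x+d)\le(1-\kappa^{-1})\delta(x)$.

*(c)* If $d$ minimizes $\hat\psi(x+d\mid x)+\frac L6\|d\|^3$, then $\delta(x+d)\le(1-\frac13\min\{1,\Delta(x)^{-1/4}\})\delta(x)$.

**Proof:** Both $\psi(x+d)-\psi(x)$ and $\hat\psi(x+d\mid x)-\psi(x)$ lie between $l(d)+\frac m2\|d\|^2$ and $l(d)+\frac M2\|d\|^2$. Since $l$ is convex and $l(0)=0$,

$$l(\lambda d)+\tfrac M2\|\lambda d\|^2\le\lambda\,[\,l(d)+\tfrac m2\|d\|^2],\qquad0\le\lambda\le1/\kappa.\tag{2.6}$$

With $d=x^*-x$ and $\lambda=1/\kappa$, this gives *(b)*, and also $\theta(x)\le-\delta(x)/\kappa$. With $d=h(x)$, it gives $\psi(x+\lambda h(x))-\psi(x)\le\lambda\theta(x)$ for $\lambda\le1/\kappa$. Hence the Armijo step size is at least $\beta/\kappa$, and *(a)* follows.

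For *(c)*, compare $d$ with $\lambda(x^*-x)$. By (2.5) and convexity, the cost decreases by at least $\lambda\delta(x)[1-\lambda^2\Delta(x)^{1/2}]$. Take $\lambda=\frac12\min\{1,\Delta(x)^{-1/4}\}$. □

Our lower bounds apply to the following model.

**Algorithm Model 2.1.**

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $h(x_i)$.

*Step 2:* Choose any point $x_{i+1}\in x_0+\operatorname{span}\{h(x_0),\dots,h(x_i)\}$.

*Step 3:* Increase $i$ by one and return to Step 1. □

The choice in Step 2 may use complete knowledge of the problem, and the cost need not decrease. The index $i$ counts the direction finding problems that have been solved.

## 3. AN AUXILIARY QUADRATIC PROGRAM

Fix integers $J\ge10$ and $s\ge1$. The letter $C$ denotes positive absolute constants, which may change from line to line.

Let $B=(s+1)J$ and $n=JB$. Divide $\{1,\dots,n\}$ into consecutive *blocks* $I_1,\dots,I_B$ of length $J$. Put $\gamma_b=e^{(B-b)/(2J)}$ and $\gamma=\gamma_1$, and let $c_j=\gamma_b$ for $j\in I_b$. Then

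$$c_j\ge1,\qquad\tfrac12\le\frac{c_{j+1}}{c_j}\le1,\qquad\sum_{b'\ge b}\gamma_{b'}^2\le2J\gamma_b^2,\qquad\sum_jc_j^2\le2J^2\gamma^2.\tag{3.1}$$

For $x=(x^1,\dots,x^n)$ we write $v_j\triangleq x^j/c_j$. Let $V_k\triangleq\{x\mid x^j=0\text{ for all }j>k\}$. With $\mu=10^{-6}$, define

$$\|x\|^2\triangleq\frac\mu J\Big[\,|x|^2+\sum_b\Big(\sum_{j\in I_b}x^j\Big)^2\Big].\tag{3.2a}$$

Let $\Pi$ be the projection which replaces each coordinate by the mean over its block, and let $K\triangleq I-\Pi+\Pi/J$, so that $0\le K\le I$. Splitting $z$ into $z-\Pi z$ and $\Pi z$, and using the Cauchy-Schwarz inequality, we obtain

$$|d|^2\le CJ\|d\|^2,\qquad\langle z,d\rangle^2\le CJ\langle z,Kz\rangle\|d\|^2.\tag{3.2b}$$

Fix an even $C^\infty$ function $\omega:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $|\omega'|\le3$. Define $\sigma,u,\zeta$ by $\sigma(0)=\sigma'(0)=u(0)=\zeta(0)=0$ and

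$$\sigma''(v)=1-\omega(v/2),\qquad u'(v)=\omega(v/4),\qquad\zeta'(v)=(1-v)\,\omega(20v).\tag{3.3}$$

Note that $\sigma=0$ on $[-1,1]$, that $|\sigma'(v)|\le|v|$ and $|\sigma'(v)-v|\le2$, and that $|\zeta|\le1/10$. Let

$$F(x)\triangleq\tfrac12\|x\|^2+\sum_{j=1}^nc_j^2\Big[\frac{\sigma(v_j)}{100}-v_j\Big],\tag{3.4a}$$

$$\Phi(x)\triangleq\sum_{j=1}^nc_j^2u(v_j)+\sum_{j=2}^nc_j^2\,\omega(v_{j-1})\zeta(v_j).\tag{3.4b}$$

On the nonnegative orthant our cost function will be close to $F$. The function $\Phi$ will be the phase of the oscillations. The gradient $\ell\triangleq\nabla\Phi(x)$ has components $\ell^j=c_j\xi_j$, where

$$\xi_j=\omega(v_j/4)+\omega(v_{j-1})\zeta'(v_j)+(c_{j+1}/c_j)^2\,\omega'(v_j)\zeta(v_{j+1}).\tag{3.5}$$

Terms containing $v_0$ or $v_{n+1}$ are omitted.

Given $x$, call an index $j$ *soft* if $|v_j|\le1$. Call a soft index $j$ a *head* if $j=1$ or if $j-1$ is not soft.

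**Lemma 3.1:**

*(a)* $0\le\xi_j\le3$. Moreover, $\xi_j\ge\frac12$ if $|v_j|\le2$, and $\xi_j=0$ if $|v_j|\ge4$.

*(b)* If $0\le v_j\le4$, then $\xi_j\le2-v_j/4$.

*(c)* If $j\ge2$ and $v_{j-1}=v_j=0$, then $\xi_j=2$. If $j$ is a head, then $\xi_j\le4/3$.

*(d)* For all $i,j$, $(\partial\xi_j/\partial v_i)^2\le C\xi_i$.

**Proof:** The second term in (3.5) vanishes if $|v_j|\ge1/20$ or if $j$ is a head. Otherwise it lies in $[0,1-v_j]$. The third term vanishes unless $\frac12<|v_j|<1$, and its absolute value is at most $3/10$. This gives *(a)*–*(c)*.

If $|v_i|\le2$, then *(d)* follows from *(a)*. If $|v_i|>2$, then $v_i$ enters only through $\xi_i=\omega(v_i/4)$. We then use the inequality $(f')^2\le2f\sup|f''|$, valid for nonnegative $f$ on $\mathbb R$. □

Define

$$\tilde\ell\triangleq\Phi_{xx}(x)x,\qquad Z\triangleq\langle\ell,x\rangle,\qquad E\triangleq\langle\ell,K\ell\rangle+|\tilde\ell|^2,\qquad N\triangleq\max\{J,E,|Z|\}.\tag{3.6a}$$

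Let $\mathcal H$ be the set of blocks which contain a head, and put

$$G_1\triangleq\sum_jc_j^2\xi_j|v_j|,\qquad G_2\triangleq J\sum_{b\in\mathcal H}\gamma_b^2,\qquad G\triangleq G_1+G_2.\tag{3.6b}$$

All these quantities depend on $x$.

Call a block *mixed* if it contains both soft and nonsoft indices. A mixed block without a head contains the end of a run of soft indices whose head lies in an earlier block. At most one run leaves any block, and $\gamma_b$ decreases with $b$. Hence

$$J\sum_{b\text{ mixed}}\gamma_b^2\le2G_2.\tag{3.7}$$

**Lemma 3.2:** There is an absolute constant $C_1$ such that $N\le C_1G$ for all $x\in V_{n-1}$.

**Proof:** The index $n$ is soft, so there is a head, and $J\le G_2$. Clearly $|Z|\le G_1$. Next,
$$\tilde\ell^j=c_j\sum_{|i-j|\le1}v_i\,\partial\xi_j/\partial v_i .$$
Thus Lemma 3.1 *(a)*, *(d)* gives $|\tilde\ell|^2\le C\sum_ic_i^2\xi_iv_i^2\le CG_1$.

It remains to bound $\langle\ell,K\ell\rangle$. If $\bar\xi_b$ is the mean of $\xi_j$ over $I_b$, the contribution of block $b$ is

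$$\gamma_b^2\Big[\sum_{j\in I_b}(\xi_j-\bar\xi_b)^2+\bar\xi_b^2\Big]\le\gamma_b^2\sum_{j\in I_b}\xi_j^2.\tag{3.8}$$

By (3.7), the mixed blocks and the blocks in $\mathcal H$ contribute at most $CG_2$. In a block with no soft index, $\xi_j^2\le3\xi_j|v_j|$, so such blocks contribute at most $3G_1$.

For every index $j$ of a remaining block, both $j$ and $j-1$ are soft. By Lemma 3.1 *(a)*, *(c)*,

$$(\xi_j-2)^2\le C(v_{j-1}^2+v_j^2)\le C(\xi_{j-1}|v_{j-1}|+\xi_j|v_j|).$$

Hence, for these blocks, the sums of squared deviations in (3.8) contribute at most $CG_1$. All these blocks follow the first block $b_0\in\mathcal H$. By (3.1), their terms $\gamma_b^2\bar\xi_b^2$ sum to at most $18J\gamma_{b_0}^2\le18G_2$. □

Let $\hat F(\cdot\mid x)$ be the second order Taylor polynomial of $F$ at $x$. For $\pi\in\mathbb R$, let $d_\pi$ be the unique solution of

$$\min\{\hat F(x+d\mid x)+\pi\langle\ell,d\rangle\mid x+d\ge0\}.\tag{3.9a}$$

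Put $Y_j=(x^j+d_\pi^j)/c_j$ and $p_b=(\mu/J)\sum_{j\in I_b}Y_j$. For $j\in I_b$, the $j$th partial derivative of the objective at $d_\pi$ is $c_jg_j$, where

$$g_j=-1+\pi\xi_j+\frac{\sigma'(v_j)+\sigma''(v_j)(Y_j-v_j)}{100}+\frac\mu JY_j+p_b.\tag{3.9b}$$

The optimality conditions are

$$Y_j\ge0,\qquad g_j\ge0,\qquad g_jY_j=0.\tag{3.9c}$$

The numerator in (3.9b) is at least $Y_j-2$ if $|v_j|\ge2$, and at least $-4$ otherwise. Consequently, when $\pi\ge0$,

$$Y_j\le102\ \text{ if }|v_j|\ge2,\qquad Y_j\le2J/\mu\ \text{ for all }j.\tag{3.10}$$

**Lemma 3.3:** For all $x$, $\langle\ell,d_{1/2}\rangle\ge G/12$.

**Proof:** Let $\pi=\frac12$ and fix a block $b$. We first show that

$$Y_j-v_j\ge|v_j|-20p_b\qquad\text{whenever }j\in I_b\text{ and }|v_j|\le4.\tag{3.11a}$$

This follows from $Y_j\ge0$ if $v_j\le0$ or if $p_b\ge v_j/10$. In the remaining case we must have $Y_j\ge2v_j$, for otherwise Lemma 3.1 *(b)* would give

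$$g_j\le\big(-\tfrac18+\tfrac2{100}+2\mu+\tfrac1{10}\big)v_j<0.$$

With all sums taken over $I_b$, let

$$S_0=\sum\xi_j,\qquad S_1=\sum\xi_j|v_j|,\qquad S_2=\sum\xi_jY_j,\qquad\Gamma_b=\sum\xi_j(Y_j-v_j).$$

By (3.11a), $\Gamma_b\ge S_1-20p_bS_0$. Also $\Gamma_b\ge S_2-S_1$. Hence

$$3\Gamma_b\ge S_1+S_2-40p_bS_0.\tag{3.11b}$$

Let $\iota=1$ if the block contains a nonsoft index, and $\iota=0$ otherwise. By Lemma 3.1 *(a)* and (3.10),

$$p_b\le2\mu S_2/J+102\mu\iota.\tag{3.11c}$$

Since $S_0\le3J$, it follows that $40p_bS_0\le240\mu S_2+4080\mu\iota S_0$. If the block has no soft index, then $S_0\le S_1$. If it is mixed, then $4080\mu S_0\le J/8$. Therefore

$$3\Gamma_b\ge\tfrac12(S_1+S_2)-\begin{cases}J/8,&b\text{ mixed},\\0,&\text{otherwise}.\end{cases}\tag{3.11d}$$

Suppose that the block contains a head $j$. Then $0\le g_j\le-\frac13+2p_b$, by Lemma 3.1 *(c)*. Thus $p_b\ge1/6$, and (3.11c) gives $S_2\ge J$.

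Multiplying (3.11d) by $\gamma_b^2$, summing over $b$, and using (3.7), we obtain

$$3\langle\ell,d_{1/2}\rangle\ge\tfrac12G_1+\tfrac12G_2-\tfrac14G_2\ge\tfrac14G.$$

□

Set $A\triangleq12C_1$, which is an absolute constant. For any $d$, let $d'$ be obtained from $d$ by setting to zero the coordinates with $|v_j|\ge4$. Let
$$\nu_-(y)\triangleq\max\{0,-y^1,\dots,-y^n\}.$$

**Proposition 3.1:** Let $1\le k\le n$, $x\in V_{k-1}$ and $A/(2N)\le a\le2A/N$. Let $\bar d$ minimize

$$Q(d)\triangleq\hat F(x+d\mid x)+\tfrac a2\langle\ell,d\rangle^2\tag{3.12}$$

subject to $x+d\ge0$. Then:

*(a)* $a\langle\ell,\bar d\rangle\ge\frac12$, and hence $N\le4A\langle\ell,\bar d\rangle$.

*(b)* $\bar d\in V_k$.

*(c)* $|\bar d'|^2\le CJ\gamma^2\langle\ell,\bar d\rangle$.

*(d)* There is a $\Lambda>0$, depending only on $J$ and $s$, such that $\bar d$ minimizes $Q(d)+\Lambda\nu_-(x+d)$ over $\mathbb R^n$.

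**Proof:** By the optimality conditions, $\bar d=d_\pi$ with $\pi=a\langle\ell,\bar d\rangle$.

*(a)* Adding the inequalities which express the optimality of $d_\pi$ and $d_{1/2}$, we get
$$(\pi-\tfrac12)\langle\ell,d_\pi-d_{1/2}\rangle\le0.$$
If $\pi<\frac12$, Lemmas 3.2 and 3.3 would therefore give $\pi\ge a\langle\ell,d_{1/2}\rangle\ge AG/(24N)\ge\frac12$, a contradiction.

*(b)* If $j>k$, then $v_{j-1}=v_j=0$, so that $\xi_j=2$. By *(a)*, $g_j\ge(\mu/J)Y_j$. Now (3.9c) gives $Y_j=0$.

*(c)* By (3.10) and Lemma 3.1 *(a)*, $Y_j^2\le C+CJ\xi_jY_j$. Hence

$$|\bar d'|^2\le\sum_j2c_j^2(Y_j^2+16)\le CJ^2\gamma^2+CJ(\langle\ell,\bar d\rangle+Z).$$

Since $J\le N$ and $|Z|\le N$, the claim follows from *(a)*.

*(d)* For fixed $J$ and $s$, the quantities $Y_j$, $\xi_j$, $Z$ and $a$ are bounded independently of $x$. So are the numerators in (3.9b), and so is $\pi=a(\sum_jc_j^2\xi_jY_j-Z)$. Thus $\sum_jc_jg_j$ has an upper bound $\Lambda>0$ which depends only on $J$ and $s$. By convexity and (3.9c), for every $d$,

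$$Q(d)\ge Q(\bar d)+\sum_jc_jg_j(x^j+d^j)\ge Q(\bar d)-\Lambda\nu_-(x+d).$$

□

## 4. A SEMI-INFINITE EXAMPLE

We now produce the rank one term in (3.12) by maximizing over a phase. Let $\eta\in(0,1)$ be a small absolute constant, to be chosen below. Until it is fixed, the constants $C$ do not depend on it. Put $\nu\triangleq\eta/(J\gamma^2)$.

Define $\rho$ on $[-\frac12,\frac12]$ by $\rho(0)=\rho'(0)=0$ and

$$\rho''(t)=1-(1+\nu)\min\{|t|/t_0,\,1\},\qquad t_0\triangleq\nu/(1+\nu).\tag{4.1a}$$

Since $\rho''$ is even and has mean zero, $\rho$ extends to a $C^2$ function of period one. We have $-\nu\le\rho''\le1$, and $\rho''$ has Lipschitz constant at most $4/\nu$. On $[0,\frac12]$, both $\rho'$ and $\rho$ lie between $0$ and $\min\{t,t_0\}$. Hence

$$|\rho|+|\rho'|\le2\nu(1-\rho'')\qquad\text{everywhere}.\tag{4.1b}$$

This inequality will allow us to identify the Newton direction exactly.

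The components of $\ell$ and $\tilde\ell$ are bounded by $Cc_j$, and $\xi_j|v_j|\le12$. Thus $\sup_xN(x)\le CJ^2\gamma^2$. Let $N_r=2^rJ$ for $0\le r\le R$, where $R$ is the least integer with $N_R\ge\sup_xN(x)$. Then

$$J\le N_r\le CJ^2\gamma^2.\tag{4.2}$$

With $\chi(v)\triangleq\omega(v/2)$, define

$$w_r(x,t)\triangleq AN_r\,\chi\Big(\frac{E(x)}{N_r}\Big)\chi\Big(\frac{Z(x)}{N_r}\Big)\,\rho\Big(\frac{\Phi(x)}{N_r}+t\Big),\tag{4.3a}$$

$$a_r(x)\triangleq\frac A{N_r}\,\chi\Big(\frac{E(x)}{N_r}\Big)\chi\Big(\frac{Z(x)}{N_r}\Big).\tag{4.3b}$$

Our example, $\mathbf P_{J,s}$, is problem (2.1) with the $(R+1)(n+1)$ functions

$$\phi^{r,j}(x,t)\triangleq F(x)+w_r(x,t)-\Lambda x^j,\qquad0\le r\le R,\quad0\le j\le n,\tag{4.4a}$$

where $x^0\triangleq0$. Its cost function is

$$\psi(x)=F(x)+\max_{r,t}w_r(x,t)+\Lambda\nu_-(x).\tag{4.4b}$$

Below, $D$ denotes differentiation in $x$, and $\rho''$ is evaluated at $\Phi(x)/N_r+t$.

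**Lemma 4.1:** The function $w_r$ vanishes near every $x$ with $N(x)>2N_r$. If $N(x)\le2N_r$, then for every $d$, with $\tau\triangleq(\langle\ell,d\rangle^2/N_r+|d'|^2)^{1/2}$,

$$|w_r|\le C\nu(1-\rho'')N_r,\qquad|Dw_r[d]|\le C\nu(1-\rho'')\sqrt{N_r}\,\tau,\tag{4.5a}$$

$$\big|D^2w_r[d,d]-a_r\rho''\langle\ell,d\rangle^2\big|\le C\nu(1-\rho'')\tau^2.\tag{4.5b}$$

Furthermore, $w_r$ satisfies (2.2b) with constant $CJ/\nu$.

**Proof:** The first assertion follows from the choice of $\chi$ and from $N_r\ge J$.

Let $X$ be either $\ell$ or $\tilde\ell$. Then $X^j/c_j$ is a function of $v_{j-1},v_j,v_{j+1}$ which is bounded by $C$, together with its first three derivatives. Its derivative in $v_i$ vanishes where $|v_i|\ge4$. By (3.1),

$$|D^kX^j[d,\dots,d]|\le Cc_j^{1-k}\sum_{|i-j|\le1}|d'^i|^k,\qquad k=1,2,3.\tag{4.6a}$$

We have $\nabla\Phi=\ell$ and $\nabla Z=\ell+\tilde\ell$, and $\tilde\ell^j=0$ where $|v_j|\ge4$. To differentiate $E$, we use $0\le K\le I$ and $|(K\ell)^j|+|\tilde\ell^j|\le Cc_j$. It then follows from (4.6a) that each $\Psi\in\{E,Z,\Phi\}$ satisfies

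$$|D\Psi[d]|\le|\langle\ell,d\rangle|+C\sqrt E\,|d'|,\qquad|D^k\Psi[d,\dots,d]|\le C|d'|^k,\quad k=2,3.\tag{4.6b}$$

Write $w_r=AN_r\,\Omega(\Theta)$, where

$$\Omega(z_1,z_2,z_3)=\chi(z_1)\chi(z_2)\rho(z_3),\qquad\Theta=(E,Z,\Phi)/N_r+(0,0,t).$$

If $N(x)\le2N_r$, then (4.6b) gives $|D\Theta[d]|\le C\tau/\sqrt{N_r}$ and $|D^2\Theta[d,d]|\le C\tau^2/N_r$. By (4.1b), $\Omega$ and all its partial derivatives of order at most two, except $\partial^2\Omega/\partial z_3^2$, are bounded by $C\nu(1-\rho'')$. The exceptional derivative contributes exactly $a_r\rho''\langle\ell,d\rangle^2$ to $D^2w_r[d,d]$. The chain rule now yields (4.5a, b).

Where $N(x)\le2N_r$, (3.2b) gives

$$\tau^2\le CJ\|d\|^2.\tag{4.6c}$$

Hence, in the norm $\|\cdot\|$, the first three derivatives of $\Theta$ are bounded there by $C(J/N_r)^{1/2}$, $CJ/N_r$ and $CJ^{3/2}/N_r$, respectively. Replace $\rho$ by a mollification. The first two derivatives of $\Omega$ are then bounded by $C$, and the third by $C/\nu$. Thus the third derivative of $w_r$ is bounded by

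$$CN_r\big[\nu^{-1}(J/N_r)^{3/2}+J^{3/2}/N_r\big]\le C(J/\nu+J^{3/2})\le CJ/\nu.$$

Passing to the limit in the mollification completes the proof. □

**Lemma 4.2:** If $\eta$ is sufficiently small, then $|w_r|\le J/10$ for all $r$, and $\mathbf P_{J,s}$ satisfies Assumption 2.1 with

$$m=\tfrac12,\qquad M=CJ,\qquad L=CJ^2\gamma^2/\eta.\tag{4.7}$$

**Proof:** By (4.2) and (4.5a), $|w_r|\le C\eta J$.

By (3.2b) and (3.4a), $\|d\|^2\le D^2F[d,d]\le CJ\|d\|^2$, and $F$ satisfies (2.2b) with constant $CJ^{3/2}$. Since $a_r\langle\ell,d\rangle^2\le A\tau^2$ and $-\nu\le\rho''\le1$, (4.5b) and (4.6c) give

$$-C\nu J\|d\|^2\le D^2w_r[d,d]\le CJ\|d\|^2.$$

As $\nu J\le\eta$, the values of $m$ and $M$ follow. The value of $L$ follows from Lemma 4.1. □

**Theorem 4.1:** If $\eta$ is sufficiently small, then the Newton direction of $\mathbf P_{J,s}$ satisfies

$$h(x)\in V_k\qquad\text{for all }x\in V_{k-1},\quad1\le k\le n.\tag{4.8}$$

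**Proof:** Fix $x\in V_{k-1}$, and let $a=\max_ra_r(x)$. If $a_r(x)>0$, then $N_r\ge N/2$. For the least $r$ with $N_r\ge N$, we have $N_r\le2N$ and $a_r(x)=A/N_r$. Hence $A/(2N)\le a\le2A/N$. Let $Q$ and $\bar d$ be as in Proposition 3.1. We will show that $h(x)=\bar d$.

Let $\hat w_{r,t}(d)$ be the value at $x+d$ of the second order Taylor polynomial of $w_r(\cdot,t)$ at $x$. Then

$$\hat\psi(x+d\mid x)=\hat F(x+d\mid x)+\max_{r,t}\hat w_{r,t}(d)+\Lambda\nu_-(x+d).\tag{4.9a}$$

Choose $r$ with $a_r(x)=a$, and choose $t\in[0,1]$ so that $\Phi(x)/N_r+t$ is an integer. At this phase, $\rho=\rho'=0$ and $\rho''=1$. Hence $\hat w_{r,t}(d)=\frac a2\langle\ell,d\rangle^2$ for all $d$. By Proposition 3.1 *(d)*,

$$\hat\psi(x+d\mid x)\ge Q(d)+\Lambda\nu_-(x+d)\ge Q(\bar d)\qquad\text{for all }d.\tag{4.9b}$$

It therefore suffices to prove that, for all $r$ and $t$,

$$\hat w_{r,t}(\bar d)\le\Xi\triangleq\tfrac a2\langle\ell,\bar d\rangle^2.\tag{4.9c}$$

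If $N>2N_r$, the left hand side is zero. Suppose that $N\le2N_r$, so that $\langle\ell,\bar d\rangle^2/N_r\le C\Xi$. By Proposition 3.1 *(a)*,
$$J\le N\le4A\langle\ell,\bar d\rangle\le16A\,\Xi.$$
Together with (4.2) and Proposition 3.1 *(c)*, this gives

$$N_r+\langle\ell,\bar d\rangle^2/N_r+|\bar d'|^2\le CJ\gamma^2\,\Xi.$$

Since $\nu J\gamma^2=\eta$, it follows from (4.5a, b) that

$$\hat w_{r,t}(\bar d)\le\big[\max\{\rho'',0\}+C\eta(1-\rho'')\big]\,\Xi.$$

If $C\eta\le\frac12$, the bracket is at most one, because $|\rho''|\le1$. This proves (4.9c).

Thus $\bar d$ minimizes the strongly convex function $\hat\psi(x+\cdot\mid x)$. By Proposition 3.1 *(b)*, $h(x)=\bar d\in V_k$. □

From now on, $\eta$ is a fixed absolute constant for which Lemma 4.2 and Theorem 4.1 hold.

**Comment 4.1:** For fixed $J$ and $s$, the first two derivatives of $\Theta$ are bounded, and $\rho''$ is Lipschitz continuous. Hence the functions (4.4a), their gradients and their Hessians are Lipschitz continuous in $t$, uniformly in $x$. The example therefore also satisfies the additional Assumption 4.1 of [14]. □

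## 5. THE LOWER BOUNDS

**Theorem 5.1:** There is an absolute constant $C_0\ge1$ with the following property. For all integers $J\ge10$ and $s\ge1$, the problem $\mathbf P_{J,s}$, in $(s+1)J^2$ variables, satisfies Assumption 2.1 with

$$\kappa\le C_0J,\qquad\Delta(0)\le C_0J^6e^{3s}.\tag{5.1a}$$

Moreover, every sequence constructed by Algorithm Model 2.1 from $x_0=0$ satisfies

$$\delta(x_i)\ge\tfrac12e^{-i/J^2}\delta(x_0),\qquad0\le i\le sJ^2.\tag{5.1b}$$

**Proof:** By Theorem 4.1 and induction, $x_i\in V_i$. We prove (5.1b) for every point of $V_i$.

We can write $F(x)=\sum_b\gamma_b^2f((v_j)_{j\in I_b})$, where $f:\mathbb R^J\to\mathbb R$ is given by

$$f(z)=\frac\mu{2J}\Big[|z|^2+\Big(\sum_jz_j\Big)^2\Big]+\sum_j\Big[\frac{\sigma(z_j)}{100}-z_j\Big].$$

Let $f^*=\min f$. The function $\sigma(v)/100-v$ is bounded below, and $f(1,\dots,1)\le-J/2$. Hence $-CJ\le f^*\le-J/2$.

By symmetry and strict convexity, the minimizer of $f$ has equal coordinates. They are positive, because $f\ge0$ on the nonpositive orthant. Thus $F$ attains its minimum at a point where $\nu_-=0$.

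Let

$$T_b\triangleq\sum_{b'>b}\gamma_{b'}^2=\frac{e^{(B-b)/J}-1}{e^{1/J}-1}.$$

Let $x\in V_i$ with $i\le sJ^2$, and put $b=\lceil i/J\rceil\le B-J$. Since $f(0)=0$, we have $F(x)\ge f^*(T_0-T_b)$. By (4.4b) and the bound $|w_r|\le J/10$,

$$\delta(x)\ge|f^*|T_b-J/5,\qquad\delta(0)\le|f^*|T_0+J/5.\tag{5.2}$$

Now $T_0\ge T_b\ge J\ge10$, so that $J/5\le0.04\,|f^*|T_b$. Also $T_b/T_0\ge(1-e^{-1})e^{-b/J}$ and $b/J\le i/J^2+1/10$. Therefore

$$\frac{\delta(x)}{\delta(0)}\ge\frac{0.96}{1.04}\,(1-e^{-1})\,e^{-1/10}e^{-i/J^2}\ge\tfrac12e^{-i/J^2}.$$

Finally, $\delta(0)\le CJ^2\gamma^2$ by (3.1) and (5.2). Hence (4.7) gives $\kappa\le CJ$ and $\Delta(0)\le CJ^6\gamma^6$. Since $\gamma^2\le e^{s+1}$, (5.1a) follows. □

**Corollary 5.1:** Let $\bar\kappa\ge10C_0$ and $0<\varepsilon\le1/6$. There is a problem in $O(\bar\kappa^2\ln(1/\varepsilon))$ variables, satisfying Assumption 2.1 with $\kappa\le\bar\kappa$ and $\Delta(x_0)\le\bar\kappa^6\varepsilon^{-3}$, such that for every sequence constructed by Algorithm Model 2.1,

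$$\delta(x_i)\le\varepsilon\,\delta(x_0)\quad\text{implies}\quad i\ge\frac{\bar\kappa^2\ln(1/\varepsilon)}{12C_0^2}.\tag{5.3}$$

Conversely, on every problem satisfying Assumption 2.1 with $\kappa\le\bar\kappa$, the Global Newton Method reaches this accuracy in $\lceil\bar\kappa^2\ln(1/\varepsilon)/(\alpha\beta)\rceil$ iterations.

**Proof:** Apply Theorem 5.1 with $J=\lfloor\bar\kappa/C_0\rfloor$ and $s=\lfloor\ln(1/(2\varepsilon))\rfloor$. Then $J\ge\bar\kappa/(2C_0)$ and $s\ge\frac13\ln(1/\varepsilon)$. For $i<sJ^2$, the factor in (5.1b) exceeds $\frac12e^{-s}\ge\varepsilon$. The converse follows from Proposition 2.1 *(a)*. □

**Corollary 5.2:** There is an absolute constant $c>0$ with the following property. For every sufficiently large $\bar\Delta$, there is a problem in $O(\bar\Delta^{1/3})$ variables, satisfying Assumption 2.1 with $\Delta(x_0)\le\bar\Delta$, on which every sequence constructed by Algorithm Model 2.1 satisfies

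$$\delta(x_i)>\delta(x_0)/6\qquad\text{for all }i\le c\,\bar\Delta^{1/3}.\tag{5.4}$$

**Proof:** Apply Theorem 5.1 with $s=1$ and $J=\lfloor(\bar\Delta/(C_0e^3))^{1/6}\rfloor$. □

By Proposition 2.1 *(c)*, cubic regularization achieves this reduction in $O(\bar\Delta^{1/4})$ iterations on every problem with $\Delta(x_0)\le\bar\Delta$.

For deterministic algorithms, the span condition can be removed by the usual rotation argument [11, 2].

**Corollary 5.3:** Let $J\ge10$, $s\ge1$ and $n=(s+1)J^2$. Consider any deterministic algorithm in $\mathbb R^{2n}$ which starts at $z_0=0$ and chooses $z_{i+1}$ as a function of the values of $\psi$, $\theta$ and $h$ at $z_0,\dots,z_i$. There is a problem, satisfying Assumption 2.1 in the norm $|\cdot|$ and (5.1a), on which the points $z_i$ satisfy (5.1b).

**Proof:** Let $e_1,\dots,e_n$ be a $\|\cdot\|$-orthonormal basis such that $V_k=\operatorname{span}\{e_1,\dots,e_k\}$ for all $k$. For a linear isometry $W:(\mathbb R^n,\|\cdot\|)\to(\mathbb R^{2n},|\cdot|)$, with adjoint $W^*$, put $z^\perp=z-WW^*z$. Consider the problem defined by the functions
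$$\phi^{r,j}(W^*z,t)+\tfrac12|z^\perp|^2 .$$
It has the same constants $m,M,L$ and the same initial error as $\mathbf P_{J,s}$. Its cost, optimality function and Newton direction at $z$ are

$$\psi(W^*z)+\tfrac12|z^\perp|^2,\qquad\theta(W^*z)-\tfrac12|z^\perp|^2,\qquad Wh(W^*z)-z^\perp.\tag{5.5}$$

For $i=0,\dots,n-1$, once $z_i$ is known, choose $We_{i+1}$ to be a unit vector orthogonal to $z_0,\dots,z_i$ and to $We_1,\dots,We_i$. All later choices are then also orthogonal to $z_i$, so that $W^*z_i\in V_i$. By Theorem 4.1, the quantities (5.5) at $z_i$ depend only on $We_1,\dots,We_{i+1}$. The construction is therefore consistent.

The cost error at $z_i$ is at least $\delta(W^*z_i)$. Since (5.1b) was proved for every point of $V_i$, the result follows. □

## 6. CONCLUSION

In high dimension, and sufficiently far from the solution, the worst case number of Newton directions needed to solve a strongly convex semi-infinite minimax problem is of order $\kappa^2\ln(1/\varepsilon)$. The Armijo rule of [14] already attains this order. A faster worst case rate requires other directions, such as those in Proposition 2.1 *(b)*.

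Our lower bounds concern the exact directions of the conceptual method. The proof uses the continuum of indices, and does not cover a single smooth function or directions computed on a finite mesh. Some lower bound on $\Delta$ is indispensable, because the method converges superlinearly near the solution. We do not know whether the threshold $\kappa^6$ in Corollary 5.1, or the exponent $1/3$ in Corollary 5.2, is the best possible.

## 7. REFERENCES

[1] Y. ARJEVANI, O. SHAMIR and R. SHIFF, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming, Vol. 178, pp. 327-360, 2019.

[2] Y. CARMON, J. C. DUCHI, O. HINDER and A. SIDFORD, *Lower bounds for finding stationary points I*, Mathematical Programming, Vol. 184, pp. 71-120, 2020.

[3] C. CARTIS, N. I. M. GOULD and Ph. L. TOINT, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optimization, Vol. 20, pp. 2833-2852, 2010.

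[4] N. DOIKOV and Yu. NESTEROV, *Optimization methods for fully composite problems*, arXiv:2103.12632, 2021.

[5] P. DVURECHENSKY and Yu. NESTEROV, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022, 2024.

[6] A. A. GOLDSTEIN, *Constructive Real Analysis*, Harper and Row, New York, 1967.

[7] F. JARRE and Ph. L. TOINT, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Mathematical Programming, Vol. 158, pp. 23-34, 2016.

[8] S. P. KARIMIREDDY, S. U. STICH and M. JAGGI, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

[9] A. V. KNYAZEV and I. LASHUK, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Analysis and Applications, Vol. 29, pp. 1267-1280, 2007.

[10] J. NASH, *$C^1$ isometric imbeddings*, Annals of Mathematics, Vol. 60, pp. 383-396, 1954.

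[11] A. S. NEMIROVSKY and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Yu. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] Yu. NESTEROV and B. T. POLYAK, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, Vol. 108, pp. 177-205, 2006.

[14] E. POLAK, D. Q. MAYNE and J. E. HIGGINS, *On the extension of Newton's method to semi-infinite minimax problems*, University of California, Berkeley, Electronics Research Laboratory Memo No. UCB/ERL M89/92, 1989 (revised 1990).

[15] E. POLAK, L. QI and D. SUN, *Second-order algorithms for generalized finite and semi-infinite min-max problems*, SIAM J. Optimization, Vol. 11, pp. 937-961, 2001.

[16] B. SHEA and M. SCHMIDT, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809, 2024.
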